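# $\phi$-UPDATE REVISITED: A TELESCOPING PROOF OF POLICY CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Liu and Wei (2025) proved that $\phi$-update, a family of methods containing softmax natural policy gradient, converges to a single optimal policy even when many policies are optimal. Their proof first establishes convergence to the optimal value, then a local linear rate, and finally a Cauchy estimate. We give a proof of about one page, under the same assumptions and for the same constant and adaptive step sizes. It rests on one inequality: the distance from the current value to its own limit is at most a constant times the most recent gain in value. The gains telescope, so these distances are summable, and the policy converges. No convergence rate is needed, and optimality of the limit is checked last. Global linear convergence and the exact asymptotic rate follow as short corollaries.

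## 1 INTRODUCTION

A discounted Markov decision process (MDP) consists of states $\mathcal S$, actions $\mathcal A$, transition probabilities $P$, rewards $r$ and a discount factor $\gamma\in[0,1)$. A policy $\pi$ assigns to each state a distribution over actions, and its value is

$$V^\pi(s):=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s,\ \pi\Big].$$

Policy optimization methods construct policies $\pi^0,\pi^1,\dots$ whose values should approach $V^*(s):=\sup_\pi V^\pi(s)$. When a state has several optimal actions, convergence of the values leaves open whether probability keeps moving among those actions. This paper concerns the multiplicative rule

$$(\phi\text{-update})\qquad \pi^{+}(a|s)\ \propto\ \pi(a|s)\,\phi\big(\eta A^\pi(s,a)\big),$$

where $A^\pi$ is the advantage function and $\phi$ is positive and increasing. The main theorem of Li et al. (2025) excludes such movement: the policies converge. It is their Theorem 3.3 for constant step sizes and their Theorem H.3 for adaptive ones. We give a simpler proof of both.

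### 1.1 RELATED WORKS

**$\phi$-update** Li et al. (2025) introduced the rule and gave the only proof of its policy convergence that we know for general $\phi$. Following Agarwal et al. (2021), they classify actions by their limiting advantages to show that the values tend to $V^*$. Following Khodadadian et al. (2021), they then derive a local linear rate. This rate makes the changes in the log-probabilities of optimal actions summable. We retain the use of limiting advantages and the idea of summing logarithmic increments.

**Softmax NPG and PMD** The case $\phi=\exp$ is softmax natural policy gradient (NPG), which is also an instance of policy mirror descent (PMD). Liu et al. (2025) prove policy convergence for NPG with temporal difference evaluation. Li & Wei (2026a) prove it for PMD with decomposable Legendre mirror maps, and Li & Wei (2026b) show that it can fail without decomposability. Lemma 3.1 of Li & Wei (2026a) isolates summability of the value errors as a sufficient condition. They verify it using the global rate of Xiao (2022) and further local estimates. Their argument uses the three-point inequality for Bregman divergences, which is not available for general $\phi$.

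**Other multiplicative updates** Štrupl et al. (2022) analyze reward-weighted regression, $\pi^+\propto\pi Q^\pi$. They use monotone values and ratios of two action probabilities to prove concentration on the set of optimal actions, with a linear rate for the values in finite MDPs. Their notion of convergence allows movement within that set. We use the same ratios to remove the normalization factor. For an update linear in the advantage, Gurucharan et al. (2026) write the improvement as a weighted sum of squared advantages. Our identity (4) is the corresponding formula for general $\phi$.

### 1.2 MOTIVATION AND CONTRIBUTION

Li et al. (2025) and Li & Wei (2026a) obtain summability by first identifying the limiting value and then estimating how fast it is approached. However, a bounded increasing sequence already has summable increments. We show that these increments dominate the value errors.

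**A telescoping inequality** An action whose limiting advantage is nonzero contributes to each late gain in value at least a fixed multiple of its probability. Conversely, the probabilities of these actions bound the distance to the limiting value. These two facts form Proposition 3.1. Pairing an ascent estimate with an error bound is a classical pattern in optimization (Luo & Tseng, 1993). Here we apply it at the limit of the iteration, before knowing that this limit is optimal.

**Policy convergence** The full theorem (Theorem 3.1) follows from this inequality and one ratio identity. The only facts about MDPs that we use are boundedness of values and the Bellman equation of a fixed policy.

**Convergence rates** We then deduce global linear convergence (Corollary 3.1) and the exact asymptotic rate (Corollary 3.2). Both conclusions are due to Li et al. (2025), and neither is used to prove Theorem 3.1.

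## 2 NOTATIONS, SETTINGS AND $\phi$-UPDATE

### 2.1 NOTATIONS AND SETTINGS

The sets $\mathcal S$ and $\mathcal A$ are finite and $r(s,a)\in[0,1]$, so $0\le V^\pi\le 1/(1-\gamma)$. Inequalities between vectors are entrywise. A policy is optimal if $V^\pi=V^*$. For any vector $V\in\mathbb R^{\mathcal S}$, put

$$A_V(s,a):=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')-V(s).$$

Then $\|A_V-A_W\|_\infty\le2\|V-W\|_\infty$. The advantage function of $\pi$ is $A^\pi:=A_{V^\pi}$, and the Bellman equation for $\pi$ reads

$$\sum_a\pi(a|s)A^\pi(s,a)=0\qquad\text{for all }s. \tag{1}$$

We abbreviate $V^{\pi^k}$, $A^{\pi^k}$ and $A_{V^*}$ to $V^k$, $A^k$ and $A^*$. For a set $I$ of actions, $\pi(I|s):=\sum_{a\in I}\pi(a|s)$. The corollaries also involve a distribution $\mu$ on states with $\tilde\mu:=\min_s\mu(s)>0$, and we write $V(\mu):=\sum_s\mu(s)V(s)$.

### 2.2 $\phi$-UPDATE AND ASSUMPTIONS

The definition and assumptions are those of Li et al. (2025).

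**Definition 2.1** ($\phi$-update). *Fix $0<L\le\infty$, a continuous function $\phi:(-L,L)\to\mathbb R$, and a policy $\pi^0$ with positive entries. For step sizes $\eta_s^k>0$ satisfying $|\eta_s^kA^k(s,a)|<L$, set*

$$\pi^{k+1}(a|s)=\frac{\pi^k(a|s)\,\phi(\eta_s^kA^k(s,a))}{Z_s^k},\qquad Z_s^k:=\sum_b\pi^k(b|s)\,\phi(\eta_s^kA^k(s,b)).$$

**Assumptions.**

(I) $\phi$ is strictly increasing.

(II) $\phi$ is positive.

(III) On some neighborhood of $0$, $\phi$ is differentiable and $\phi'/\phi$ is bounded above.

By (II), every $\pi^k$ has positive entries. Dividing $\phi$ by $\phi(0)$ changes neither the update nor the assumptions, so **all proofs take $\phi(0)=1$**.

## 3 CONVERGENCE ANALYSIS OF $\phi$-UPDATE

The complete proof of policy convergence is in Appendices A and B. Appendix C proves the two corollaries.

### 3.1 POLICY CONVERGENCE

We begin with the inequality on which the analysis rests.

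**Proposition 3.1** (Telescoping Inequality). *Assume* (I), (II) *and $\inf_{s,k}\eta_s^k>0$. Then $V^k$ is nondecreasing and has a limit $V^\infty$. Let $A^\infty:=A_{V^\infty}$. There is a constant $C>0$ such that, for all sufficiently large $k$,*

$$(1-\gamma)\,\|V^\infty-V^{k+1}\|_\infty\ \le\ \sum_{s,a}\pi^{k+1}(a|s)\,|A^\infty(s,a)|\ \le\ C\sum_s\big(V^{k+1}(s)-V^k(s)\big). \tag{2}$$

The proof, in Appendix B.1, writes the one-step improvement as a sum of nonnegative terms, one for each action.

**Theorem 3.1** (Policy Convergence; Li et al., 2025, Theorems 3.3 and H.3). *Assume* (I), (II), (III) *and*

$$0<\inf_{s,k}\eta_s^k\le\sup_{s,k}\eta_s^k<\infty.$$

*Then $\pi^k$ converges to an optimal policy $\pi^\infty$. Moreover, $\pi^\infty(a|s)>0$ if and only if $A^*(s,a)=0$.*

The right side of (2) telescopes, so all three expressions in (2) are summable in $k$. The middle one shows that actions with nonzero limiting advantage lose all their probability. The left one shows that the other actions have summable advantages, so their relative probabilities converge. Appendix B.2 gives the details.

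### 3.2 GLOBAL AND EXACT ASYMPTOTIC LINEAR CONVERGENCE

Rearranging (2), instead of summing it, gives a contraction.

**Corollary 3.1** (Global Linear Convergence). *Assume* (I), (II) *and $\inf_{s,k}\eta_s^k>0$. There is $\rho\in(0,1)$ such that, for every $k\ge0$,*

$$\|V^*-V^k\|_\infty\le\tilde\mu^{-1}\rho^k\,\|V^*-V^0\|_\infty.$$

**Remark 3.1.** As in Theorem 3.6 of Li et al. (2025), $\rho$ depends on the trajectory. We do not rederive the particular constants in their Theorems 3.2, 3.5 and 3.6.

**Corollary 3.2** (Exact Asymptotic Linear Convergence; Li et al., 2025, Theorem 3.4). *Assume* (I), (II), (III), *$\eta_s^k\equiv\eta>0$ and $A^*\not\equiv0$. Let $\Delta$ be the smallest nonzero value of $|A^*(s,a)|$. Then*

$$\lim_{k\to\infty}\frac{V^*(\mu)-V^{k+1}(\mu)}{V^*(\mu)-V^k(\mu)}=\frac{\phi(-\eta\Delta)}{\phi(0)}.$$

*If $L<\infty$, we interpret $\phi(-L)$ as $\lim_{t\downarrow-L}\phi(t)$.*

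## 4 DISCUSSION

### 4.1 COMPARISON WITH THE ORIGINAL PROOF

The table lists what each proof needs in order to reach policy convergence. Statement numbers in the middle column refer to Li et al. (2025).

| Task | Li et al. (2025) | This paper |
|---|---|---|
| Values increase | Covariance inequality (Lemma A.7, Proposition 3.1) | Each term of (4) is nonnegative |
| Value errors are summable | Optimality of the limit, then contraction of non-optimal probabilities and a local rate (Lemmas A.5 and B.1, Theorem 3.2) | Sum (2) |
| Policies converge | Two-sided bounds involving the normalization factor (Lemma B.2), then a Cauchy estimate | Sum (6), in which that factor cancels |
| The limit is optimal | Lower bounds on the probabilities of two action classes, then a decoupled covariance estimate (Lemmas C.1 and A.6, Theorem 3.1) | The sign of (6) |

In particular, the proof here uses no optimality gap, no local contraction factor and no estimate of $Z_s^k$.

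### 4.2 THE ROLE OF ASSUMPTION (III)

Assumption (III) enters only through $\log(\phi(t)/\phi(0))=O(|t|)$ as $t\to0$. By Corollary 3.1, which does not use (III), the advantages of optimal actions decay geometrically. The series in Appendix B.2 therefore still converges absolutely if this bound is weakened to $O(|t|^\alpha)$ for some $\alpha>0$.

For example, Theorem 3.1 holds for $\phi(t)=\exp(\operatorname{sgn}(t)|t|^\alpha)$ with $0<\alpha<1$. Li et al. (2025, Appendix F.1) modify such functions near zero to meet (III). That modification is unnecessary for policy convergence.

## 5 CONCLUSION AND FUTURE WORK

The policies of $\phi$-update converge because the remaining value error is eventually bounded by a multiple of the last gain, and the total gain is finite. The argument relies on exact policy evaluation, which makes the values monotone. It would be useful to know which evaluation errors can be absorbed into (2).

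## REFERENCES

A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98):1–76, 2021.

Gurucharan P, P. Stoica, A. Arora and P. Babu. Multiplicative policy optimization algorithm for reinforcement learning. arXiv:2612.42724, 2026.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

S. Khodadadian, P. R. Jhunjhunwala, S. M. Varma and S. T. Maguluri. On the linear convergence of natural policy gradient algorithm. arXiv:2105.01424, 2021.

W. Li, J. Liu and K. Wei. $\phi$-update: A class of policy update methods with policy convergence guarantee. In *ICLR*, 2025.

W. Li and K. Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626, 2026a.

W. Li and K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026b.

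J. Liu, W. Li and K. Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822, 2025.

Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, 46:157–178, 1993.

M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava and J. Schmidhuber. Reward-weighted regression converges to a global optimum. In *AAAI*, 2022. arXiv:2107.09088.

L. Xiao. On the convergence rates of policy gradient methods. *Journal of Machine Learning Research*, 23(282):1–36, 2022.

# Appendix

## A A USEFUL LEMMA

The following is the performance difference identity of Kakade & Langford (2002), with an arbitrary vector in place of the second value function. Let $P^\pi(s,s'):=\sum_a\pi(a|s)P(s'|s,a)$.

**Lemma A.1.** *For a policy $\pi$ and a vector $V$, let $g(s):=\sum_a\pi(a|s)A_V(s,a)$. Then*

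$$V^\pi-V=\sum_{t\ge0}(\gamma P^\pi)^t g. \tag{3}$$

*Consequently:*

(a) *if $g\ge0$, then $V^\pi-V\ge g$;*

(b) *if $g\le0$, then $V^\pi\le V$;*

(c) *$(1-\gamma)\|V^\pi-V\|_\infty\le\|g\|_\infty$.*

*Proof.* Subtracting (1) from the definition of $g$ gives $g=(\mathrm{Id}-\gamma P^\pi)(V^\pi-V)$. Since $P^\pi$ is stochastic and $\gamma<1$, inversion by the geometric series gives (3), and (a)–(c) follow. □

## B PROOFS OF RESULTS IN SECTION 3.1

### B.1 PROOF OF PROPOSITION 3.1

Define

$$h^k(s,a):=A^k(s,a)\left(1-\frac1{\phi(\eta_s^kA^k(s,a))}\right).$$

The two factors have the same sign, by (I), (II) and $\phi(0)=1$. Hence $h^k\ge0$. The update rule and (1) give

$$\sum_a\pi^{k+1}(a|s)h^k(s,a)=\sum_a\Big(\pi^{k+1}(a|s)-\frac{\pi^k(a|s)}{Z_s^k}\Big)A^k(s,a)=\sum_a\pi^{k+1}(a|s)A^k(s,a). \tag{4}$$

By Lemma A.1(a), applied to $\pi^{k+1}$ and $V^k$,

$$V^{k+1}(s)-V^k(s)\ \ge\ \sum_a\pi^{k+1}(a|s)h^k(s,a)\ \ge\ 0. \tag{5}$$

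The values are bounded, so $V^k$ increases to a limit $V^\infty$, and $A^k\to A^\infty$.

Let $\underline\eta:=\inf_{s,k}\eta_s^k$, and consider a pair $(s,a)$ with $x:=A^\infty(s,a)/2\ne0$. For large $k$, the number $x$ lies between $0$ and $A^k(s,a)$, so $\underline\eta x$ lies between $0$ and $\eta_s^kA^k(s,a)$. By (I), for either sign of $x$,

$$h^k(s,a)\ \ge\ x\left(1-\frac1{\phi(\underline\eta x)}\right)\ >\ 0.$$

This lower bound does not depend on $k$. There are finitely many pairs, so some $C>0$ satisfies $|A^\infty(s,a)|\le C\,h^k(s,a)$ for all $(s,a)$ and all large $k$. (For pairs with $A^\infty(s,a)=0$, this is just $h^k\ge0$.) Substituting into (5) and summing over $s$ proves the right inequality in (2).

The left inequality is Lemma A.1(c), applied to $\pi^{k+1}$ and $V^\infty$, followed by the triangle inequality. □

### B.2 PROOF OF THEOREM 3.1

Fix a state $s$ and let $I_s:=\{a:A^\infty(s,a)=0\}$. The right side of (2) has sum at most $C|\mathcal S|/(1-\gamma)$ over $k$. Therefore

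$$\sum_k\|V^\infty-V^k\|_\infty<\infty\qquad\text{and}\qquad\pi^k(I_s|s)\to1.$$

For any two actions $a$ and $b$, the update rule gives

$$\log\frac{\pi^{k+1}(b|s)}{\pi^{k+1}(a|s)}-\log\frac{\pi^k(b|s)}{\pi^k(a|s)}=\log\phi\big(\eta_s^kA^k(s,b)\big)-\log\phi\big(\eta_s^kA^k(s,a)\big). \tag{6}$$

**Convergence.** Let $a,b\in I_s$. Both $|A^k(s,a)|$ and $|A^k(s,b)|$ are at most $2\|V^\infty-V^k\|_\infty$. The step sizes are bounded, and (III) gives $\log\phi(t)=O(|t|)$ as $t\to0$. So (6) is absolutely summable in $k$, and $\pi^k(b|s)/\pi^k(a|s)$ has a limit in $(0,\infty)$. Hence

$$\pi^k(a|s)=\pi^k(I_s|s)\Big/\sum_{b\in I_s}\frac{\pi^k(b|s)}{\pi^k(a|s)}$$

has a positive limit for each $a\in I_s$. All other probabilities tend to zero. Thus $\pi^k$ converges to a policy $\pi^\infty$ whose support at each state $s$ is $I_s$. Lemma A.1, applied to $\pi^\infty$ and $V^\infty$, has $g=0$ and gives $V^{\pi^\infty}=V^\infty$.

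**Optimality.** Suppose that $A^\infty(s,a)>0$ for some action $a$. Then $a\notin I_s$, so $\pi^k(a|s)\to0$. For each $b\in I_s$, eventually $A^k(s,b)<A^k(s,a)$, and then (6) is negative by (I). The ratio $\pi^k(b|s)/\pi^k(a|s)$ is therefore bounded, which forces $\pi^k(b|s)\to0$. This contradicts $\pi^k(I_s|s)\to1$.

Hence $A^\infty\le0$. By Lemma A.1(b), $V^\pi\le V^\infty$ for every policy $\pi$. Since $V^\infty$ is a limit of values of policies, $V^\infty=V^*$. Thus $\pi^\infty$ is optimal and $I_s=\{a:A^*(s,a)=0\}$. □

## C PROOFS OF RESULTS IN SECTION 3.2

Write $E_k:=V^*(\mu)-V^k(\mu)$.

### C.1 PROOF OF COROLLARY 3.1

The derivation of $V^\infty=V^*$ in Appendix B.2 used only (2), (6), (I) and Lemma A.1, so it applies under the present assumptions. With $K:=C/((1-\gamma)\tilde\mu)$, inequality (2) gives $E_{k+1}\le K(E_k-E_{k+1})$ for large $k$. That is,

$$E_{k+1}\le\frac K{K+1}E_k.$$

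At each of the finitely many earlier steps, either $E_{k+1}<E_k$ or $E_{k+1}=E_k=0$. Indeed, if $E_{k+1}=E_k$, then (5) forces $h^k\equiv0$, so $A^k\equiv0$, and Lemma A.1(b) gives $V^k=V^*$.

Thus a single $\rho\in(0,1)$ satisfies $E_{k+1}\le\rho E_k$ for all $k$. Finally,

$$\tilde\mu\,\|V^*-V^k\|_\infty\le E_k\le\rho^kE_0\le\rho^k\|V^*-V^0\|_\infty.\qquad□$$

### C.2 PROOF OF COROLLARY 3.2

For each state $s$, choose $b\in I_s$. Since $\pi^\infty(b|s)>0$ and $A^k(s,b)\to0$,

$$Z_s^k=\phi(\eta A^k(s,b))\,\frac{\pi^k(b|s)}{\pi^{k+1}(b|s)}\ \to\ 1.$$

By Theorem 3.1, the row vectors $\nu^k:=\mu^\top\sum_{t\ge0}(\gamma P^{\pi^k})^t$ converge. Their limit is positive because $\nu^k\ge\mu^\top$.

Let $i=(s,a)$ range over the pairs with $A^*(s,a)<0$. Identity (3), applied to $\pi^k$ and $V^*$, gives

$$E_k=\sum_ix_i^k,\qquad x_i^k:=\nu^k(s)\,\pi^k(a|s)\,|A^*(s,a)|>0.$$

The update rule now shows that $x_i^{k+1}/x_i^k\to\lambda_i:=\phi(\eta A^*(s,a))$. The largest of these limits is $\phi(-\eta\Delta)$. Let $j$ be an index attaining it.

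The quotient $E_{k+1}/E_k$ is the average of the ratios $x_i^{k+1}/x_i^k$ with weights $x_i^k/E_k$. If $\lambda_i<\lambda_j$, the ratio test gives $x_i^k/E_k\le x_i^k/x_j^k\to0$. The weights therefore concentrate on the indices with $\lambda_i=\lambda_j$, and $E_{k+1}/E_k\to\phi(-\eta\Delta)$. Undoing the normalization $\phi(0)=1$ gives the stated limit. □
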